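\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\CG}{\mathscr{C}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Two random parameters suffice for the\\ Grassmann condition number}
\author{Claude}
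\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amelunxen and B\"urgisser proved that the Grassmann condition number of a uniformly random $m$-dimensional subspace of $\IR^n$, $n\ge3$, satisfies $\IE[\ln\CG]<1.5\ln n+1.5$ for every regular cone. We determine how many of the $m(n-m)$ random parameters a cone-independent bound needs: exactly two. We give an explicit polynomial surface in the Grassmann manifold on which $\IE[\ln\CG]=O(n^{3/2}\ln n)$ for every regular cone. A finite mixture of such surfaces attains their bound up to any $\veps>0$. On the other hand, every smooth curve has an arc that is ill-posed for some regular cone, and the best tail exponent of a smooth surface is of order $1/n$. A discretization of our surface uses $O(\sqrt n\ln n)$ random bits and gives $\ln\CG=O(n^{3/2}\ln n)$ with probability $0.99$, for every regular cone. A list of independent uniform subspaces is unlikely to have this property unless its length is exponential in $\min\{m,n-m\}$.
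\end{abstract}

\section{Introduction}

The cost of solving a convex feasibility problem by an interior-point method can be bounded in terms of the distance of the input to the ill-posed inputs. This insight of Renegar~\cite{Ren} reduces the average analysis of such methods to the probabilistic analysis of a condition number, in line with the program of Smale~\cite{Smale}.

For general convex cones, such an analysis was first given by Amelunxen and B\"urgisser~\cite{AB}. Their bound has the notable feature that one input distribution works for all cones, however wild their boundaries. That distribution is the Gaussian one, which also underlies the later estimates of Amelunxen and Lotz~\cite{AL14,AL17} and the smoothed analysis of linear programming in~\cite{DST}. In all of these works, every entry of the input is random.

How much of this randomness is needed? For the condition number of a square matrix, this question has recently been taken up in~\cite{CDDR}. There the set to be avoided is an algebraic hypersurface, which depends on finitely many parameters. Convex cones form an infinite-dimensional class, and a cone can be bent so as to follow a given family of inputs. We will see that this defeats affine families, generic families, and random samples, unless they are large. Nevertheless, there is a family with only two parameters that no cone can follow, and two is optimal.

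Recall that a closed convex cone $C\subseteq\IR^n$ is \emph{regular} if it has interior points and contains no line. Its \emph{polar cone} $\breve C:=\{y\mid \langle x,y\rangle\le0\text{ for all }x\in C\}$ is then regular, too. Throughout, $1\le m<n$ and $p:=n-m$. For $W$ in the Grassmann manifold $\Gr_{n,m}$ of $m$-dimensional subspaces of $\IR^n$, the \emph{homogeneous convex feasibility problem} asks which of the following holds:
\begin{align}
 W^\perp\cap\breve C&\ne\{0\},\tag{P}\\
 W\cap C&\ne\{0\}.\tag{D}
\end{align}

\subsection{Grassmann condition number}

We say that $W$ \emph{touches} $C$, or is \emph{ill-posed}, if both (P) and (D) hold. Let $\Sigma_m(C)$ be the set of these subspaces. We use the metric $\dist(W,W'):=\|\Pi_W-\Pi_{W'}\|$, the spectral norm of the difference of the orthogonal projections. The \emph{Grassmann condition number} of~\cite{AB12}, see also~\cite{BF}, is
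\[
 \CG(W)=\CG_C(W):=\dist(W,\Sigma_m(C))^{-1}\in[1,\infty].
\]
It satisfies the duality relation $\CG_C(W)=\CG_{\breve C}(W^\perp)$. The main theorem of~\cite{AB} says that for $n\ge3$, every regular cone~$C$, and uniformly distributed $W\in\Gr_{n,m}$,
\begin{equation}\label{eq:AB}
 \Prob[\CG(W)>t]<\frac{6\sqrt{mp}}{t}\quad(t>n^{3/2}),\qquad
 \IE[\ln\CG(W)]<1.5\ln n+1.5 .
\end{equation}

\begin{definition}
A \emph{$d$-parameter family} is a smooth map $W\colon U\to\Gr_{n,m}$ on a nonempty open set $U\subseteq\IR^d$, together with a random point of $U$ that has a positive continuous density. The set $U$ need not be connected.
\end{definition}

\subsection{Main results I: one surface for all cones}

Let $\pi_1,\pi_2,\ldots$ denote the complex polynomials $1,\ii,s,\ii s,s^2,\ii s^2,\ldots$ in the variable~$s$. For $z$ in the square $\Omega:=[-\frac12,\frac12)^2\subseteq\IC$ we define the real $p\times m$ matrix
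\begin{equation}\label{eq:H}
 H(z):=\Big(\re\int_0^z\pi_j(s)\,\pi_k(s)\,ds\Big)_{j\le p,\;k\le m}.
\end{equation}
Given $E_0\in\IR^{p\times m}$ with $\|E_0\|\le1$ and $0<\sigma\le1$, we put
\begin{equation}\label{eq:W}
 W(z):=\big\{\big(a,\,(E_0+\sigma H(z))\,a\big)\mid a\in\IR^m\big\}\in\Gr_{n,m}.
\end{equation}
The basic case is $E_0=0$, $\sigma=1$. The general case describes a small perturbation of a given input, and the perturbation depends neither on that input nor on the cone.

\begin{thm}\label{thm:main}
There is an absolute constant $\gamma$ such that the following holds for all $E_0,\sigma$ as above and every regular cone $C\subseteq\IR^n$.
\begin{enumerate}
\item If $z$ is uniformly distributed in $\Omega$, then
\begin{align*}
 \Prob[\CG(W(z))>t/\sigma]&\;\le\; t^{-1/(8n)},\quad\text{if }\ln t\ge\gamma\, n^2\ln n,\\
 \IE[\ln\CG(W(z))]&\;\le\;\gamma\, n^{3/2}\ln n+\ln(1/\sigma).
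\end{align*}
\item For $0<\delta<1$ there is a positive integer $\nu\le\gamma(\sqrt n+\ln\frac1\delta)\ln n$, depending only on $n$ and $\delta$, such that for $z$ uniformly distributed on the $4^\nu$ points of $\Omega\cap2^{-\nu}\IZ[\ii]$,
\[
 \Prob[\CG(W(z))>2^{n\nu}/\sigma]\;\le\;\delta .
\]
\end{enumerate}
\end{thm}

By spreading small copies of this surface over the Grassmann manifold, we recover the logarithmic bound in~\eqref{eq:AB}.

\begin{corollary}\label{cor:mix}
For $n\ge3$ and $\veps>0$ there is a two-parameter family, a finite mixture of rotated surfaces of the form~\eqref{eq:W}, such that for every regular cone $\IE[\ln\CG]$ exceeds its value under the uniform distribution by at most~$\veps$. In particular,
\[
 \IE[\ln\CG]<1.5\ln n+1.5+\veps .
\]
\end{corollary}

\subsection{Main results II: lower bounds}

Neither the number of parameters nor the order of the tail exponent in Theorem~\ref{thm:main} can be improved.

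\begin{thm}\label{thm:lower}
Let $n\ge3$.
\begin{enumerate}
\item For every one-parameter family there is a regular cone with $\Prob[\CG=\infty]>0$.
\item For every two-parameter family there are a regular cone and a number $c>0$ such that $\Prob[\CG>t]\ge c\,t^{-64/n}$ for all $t\ge1$.
\end{enumerate}
\end{thm}

Thus the supremum of the exponents $\theta$ for which some two-parameter family has tail $O(t^{-\theta})$ for all regular cones lies between $1/(8n)$ and $64/n$. The bound on the expectation in~\eqref{eq:AB} survives with two parameters, while for $n>64$ the tail $1/t$ does not.

The surface~\eqref{eq:W} is far from typical. Affine families need at least $\max\{m,p\}$ parameters, and families with a generic tangent space need at least $\min\{m,p\}$; see Remark~\ref{rem:generic}. The same phenomenon occurs for finite lists.

\begin{thm}\label{thm:sample}
There is an absolute constant $c>0$ with the following property. If $W_1,\ldots,W_r\in\Gr_{n,m}$ are independent and uniformly distributed, then with probability at least $1-5r^2e^{-c\min\{m,p\}}$ there is a regular cone that all of them touch.
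\end{thm}

For $m=\lfloor n/2\rfloor$, a random sample therefore needs $e^{\Omega(n)}$ members before it is likely to contain, for every cone, even one well-posed subspace. The explicit list in Theorem~\ref{thm:main}(2), for $\delta=0.01$, has $e^{O(\sqrt n\ln n)}$ members, and for every cone at least $99\%$ of them are well-posed.

\begin{remark}
We do not know whether the quantities $n^{3/2}\ln n$ and $\sqrt n\ln n$ in Theorem~\ref{thm:main} are optimal. Corollary~\ref{cor:mix} uses many surfaces, so it saves parameters but not random bits. We leave open how many bits are needed to make $\CG$ itself polynomial in $n$ with high probability for every regular cone.
\end{remark}

\subsection{Basic idea of the construction}

For even $m$ and $n$, the spaces $W(z)$ are, up to a linear change of coordinates, the osculating spaces of a complex rational normal curve. A classical Wronskian argument shows that a fixed complex subspace of complementary dimension meets only finitely many of them nontrivially; see Eisenbud and Harris~\cite{EH}. Guruswami and Kopparty~\cite{GK} used this argument to construct explicit subspace designs. Theorem~\ref{thm:main} can be read as an analog for convex cones, for which no Wronskian is available.

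The mechanism is as follows. If $W(z)$ touches $C$ for all $z$ in a set $Z$, then the solutions of (D) and (P) yield nonzero polynomials $f_z,g_z$ with
\[
 \re\int_v^u f_u(s)\,g_v(s)\,ds\le0\qquad(u,v\in Z).
\]
For nearby $u$ and $v$, the integral behaves like a constant times $(u-v)^K$, where $K-1$ is the number of zeros of $f_ug_v$ close to these points. The real part of such a power is positive on certain sectors. So $Z$ omits some directions and is thin at this scale.

A cone can escape this conclusion only at scales where the number of nearby zeros changes. Using a monotone quantity to limit the number of exceptional scales is a familiar device in geometric analysis, cf.~\cite{CN}. Here it leaves $O(n)$ such scales. Our main technical result shows that a full escape costs about $\sqrt K$ zeros, which leaves only $O(\sqrt n)$ of them. Its proof locates a Fourier matrix among the phases of the integrals and then applies a spectral estimate in the spirit of Forster~\cite{For}.

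\subsection{Outline of paper}

Section~\ref{se:prelim} translates the problem into one about polynomials. In Section~\ref{se:estimates} we state the main technical result, Proposition~\ref{pro:key}, and derive Theorem~\ref{thm:main} and Corollary~\ref{cor:mix} from it. The lower bounds are proved in Section~\ref{se:lower}, which is independent of the rest. Section~\ref{se:phase} contains the proof of Proposition~\ref{pro:key}, except for one integral estimate, which is given in the appendix.

\section{Preliminaries}\label{se:prelim}

\subsection{From subspaces to polynomials}

The norm of a complex polynomial is the Euclidean norm of its coefficient vector. Zeros are counted with multiplicity.

\begin{definition}
A set $Z\subseteq\Omega$ is \emph{$\veps$-admissible} if for $z\in Z$ there are polynomials $f_z,g_z$ of norm one, with $\deg f_z\le\frac{m-1}2$ and $\deg g_z\le\frac{p-1}2$, such that
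\begin{equation}\label{eq:adm}
 \re\int_v^uf_u(s)\,g_v(s)\,ds\le\veps\qquad\text{for all }u,v\in Z.
\end{equation}
\end{definition}

No regularity of the maps $z\mapsto f_z$ and $z\mapsto g_z$ is assumed. Note that $\deg f_u+\deg g_v+1\le n/2$.

\begin{lemma}\label{le:adm}
For every regular cone and $t\ge2$, the set $\{z\in\Omega\mid\CG(W(z))>t\}$ is $\frac{14}{\sigma t}$-admissible.
\end{lemma}

\begin{proof}
For a real vector $a$ put $\pi_a:=\sum_ja_j\pi_j$. This polynomial has norm $\|a\|$, and $b^TH(z)a=\re\int_0^z\pi_a\pi_b\,ds$. Since $|\pi_a(s)|\le\|a\|(1-|s|^2)^{-1/2}$ for $|s|<1$, we have
\begin{equation}\label{eq:normH}
 \|H(z)\|\le\int_0^{1/\sqrt2}\frac{dr}{1-r^2}<1\qquad(z\in\Omega).
\end{equation}
So $E(z):=E_0+\sigma H(z)$ has norm at most $2$.

If $\CG(W(z))>t$, then there are unit vectors in $C$ and in $\breve C$ within distance $1/t$ of $W(z)$ and $W(z)^\perp$, respectively. Their projections onto these spaces have the form
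\[
 x_z=(a_z,E(z)a_z),\qquad y_z=(-E(z)^Tb_z,b_z)
\]
and have squared norm at least $3/4$. Hence $\|a_z\|^2,\|b_z\|^2\ge3/20$. For any two such points $u,v$, the definition of $\breve C$ gives
\[
 \frac2t\;\ge\;\langle x_u,y_v\rangle=b_v^T\big(E(u)-E(v)\big)a_u=\sigma\re\int_v^u\pi_{a_u}\pi_{b_v}\,ds .
\]
It remains to normalize $\pi_{a_z}$ and $\pi_{b_z}$.
\end{proof}

\subsection{Cells and zero counts}\label{se:cells}

Let $\eta\le1/500$ be a small positive absolute constant, to be fixed in Section~\ref{se:phase}. Let $N$ be the least power of two with $N\ge2n/\eta$, and put $q:=N^6$. Then $\ln q=O(\ln n)$.

We partition $\Omega$ into $q^{2j}$ half-open squares of side $q^{-j}$, the \emph{cells of level $j$}. Each cell has $q^2$ \emph{children} on the next level. For a cell $Q$ with center $c_Q$ and side~$\rho$, let $D_Q$ be the closed disk of radius $N\rho$ around $c_Q$.

Fix an admissible set $Z$ together with its polynomials. A cell is \emph{occupied} if it meets~$Z$. For an occupied cell $Q$ we define
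\begin{align*}
 k(Q)&:=1+\max_{z\in Z\cap Q}\#\{\text{zeros of $f_z$ in $D_Q$}\},\\
 \ell(Q)&:=1+\max_{z\in Z\cap Q}\#\{\text{zeros of $g_z$ in $D_Q$}\},
\end{align*}
and $\Phi(Q):=\sqrt{k(Q)}+\sqrt{\ell(Q)}$. Then
\begin{equation}\label{eq:budget}
 k(Q)+\ell(Q)\le n/2+1\le n,\qquad\Phi(Q)\le\sqrt{2n}.
\end{equation}
If $P$ is an occupied child of $Q$, then $D_P\subseteq D_Q$, so $k(P)\le k(Q)$ and $\ell(P)\le\ell(Q)$.

\section{Condition number estimates}\label{se:estimates}

\subsection{Covering an admissible set}

The next result says that the zero counts cannot stay high in too many children. We postpone its proof to Section~\ref{se:phase}.

\begin{proposition}\label{pro:key}
Let $L\ge1$ be an integer, let $Z$ be $14q^{-nL}$-admissible, and let $Q$ be an occupied cell of level less than $L$.
\begin{enumerate}
\item The fraction of children $P$ of $Q$ that are occupied and satisfy $k(P)=k(Q)$ and $\ell(P)=\ell(Q)$ is at most $q^{-1/2}$.
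\item The fraction of children $P$ of $Q$ that are occupied and satisfy $\Phi(P)>\Phi(Q)-\eta$ is at most $1-\eta$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{le:cover}
For every regular cone and every integer $L\ge1$, the fraction $\mu_L$ of cells of level $L$ that contain a point $z$ with $\CG(W(z))>q^{nL}/\sigma$ satisfies
\[
 \mu_L\le\min\big\{\,q^{\,n/2-L/3},\;2^{\sqrt{2n}/\eta}\,e^{-\eta L/2}\big\}.
\]
\end{lemma}

\begin{proof}
The set $Z$ of these points is $14q^{-nL}$-admissible by Lemma~\ref{le:adm}. Let $Q_0\supseteq Q_1\supseteq\cdots$ be the cells containing a uniform point of $\Omega$. Put
\[
 X_j:=q^{(k(Q_j)+\ell(Q_j))/2},\qquad Y_j:=2^{\Phi(Q_j)/\eta}
\]
if $Q_j$ is occupied, and $X_j=Y_j=0$ otherwise. Both sequences are nonincreasing. For $j<L$, Proposition~\ref{pro:key} gives
\[
 \IE[X_{j+1}\mid Q_j]\le2q^{-1/2}X_j\le q^{-1/3}X_j,\qquad
 \IE[Y_{j+1}\mid Q_j]\le(1-\eta/2)\,Y_j .
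\]
Since $\mu_L\le\min\{\IE X_L,\IE Y_L\}$, the claim follows from~\eqref{eq:budget}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) For $t\ge q^{6n^2}$ put $L:=\lfloor\ln t/(n\ln q)\rfloor$. Then $L\ge6n$ and $L\ge\ln t/(2n\ln q)$. Therefore,
\[
 \Prob[\CG(W(z))>t/\sigma]\le\mu_L\le q^{-L/4}\le t^{-1/(8n)}.
\]
Moreover, the second bound in Lemma~\ref{le:cover}, together with $\mu_L\le1$, gives $\sum_{L\ge1}\mu_L=O(\sqrt n)$. Hence
\[
 \IE[\ln(\sigma\,\CG(W(z)))]\le n\ln q\,\Big(1+\sum_{L\ge1}\mu_L\Big)=O(n^{3/2}\ln n).
\]

(2) Take the least $L\ge1$ for which the second bound in Lemma~\ref{le:cover} is at most~$\delta$. Then $L=O(\sqrt n+\ln\frac1\delta)$. Define $\nu$ by $2^\nu=q^L$. Each cell of level $L$ contains exactly one point of $2^{-\nu}\IZ[\ii]$, so the probability in question is at most $\mu_L$.
\end{proof}

\subsection{Proof of the logarithmic bound}

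\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $E_0=0$, let $\sigma<n^{-3}$, and put $W_0:=\IR^m\times0$. Choose finitely many orthogonal matrices $O_j$ such that the spaces $O_jW_0$ form a $\sigma$-net of $\Gr_{n,m}$. Let $V\in\Gr_{n,m}$ be uniform, let $J$ be the index of a nearest net point, and put $V':=O_JW(z)$, where $z\in\Omega$ is uniform and independent of $V$. The law of $V'$ is that of a two-parameter family, defined on a disjoint union of open squares, and it does not depend on the cone. By~\eqref{eq:normH}, $\dist(V,V')\le2\sigma$.

The function $1/\CG$ is $1$-Lipschitz. So if $\CG(V)\le\sigma^{-1/2}$, then $\CG(V')\le\CG(V)/(1-2\sqrt\sigma)$. The opposite event has probability at most $3n\sqrt\sigma$ by~\eqref{eq:AB}. On that event we condition on $V$ and apply Theorem~\ref{thm:main} to the cone $O_J^TC$. Altogether,
\[
 \IE[\ln\CG(V')]\le\IE[\ln\CG(V)]-\ln(1-2\sqrt\sigma)+3n\sqrt\sigma\,\big(\gamma n^{3/2}\ln n+\ln(1/\sigma)\big).
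\]
The last two terms are independent of $C$ and tend to zero with $\sigma$.
\end{proof}

\section{Constructing cones that touch a given family}\label{se:lower}

We now prove the lower bounds. A related construction, of convex bodies in $\IR\mathrm P^3$ with arbitrarily many common tangent lines, is due to Kozhasov and Lerario~\cite{KL}.

\subsection{Local criteria}

Call a family \emph{touchable} if there is a regular cone that $W(u)$ touches for all $u$ in some nonempty open set. In this case $\Prob[\CG=\infty]>0$. The property is preserved when we pass to the dual family $W(u)^\perp$. We may shrink $U$ at will. In particular, we may assume that finitely many given smooth matrix functions have constant rank.

A \emph{section} of $W$ is a smooth map $x\colon U\to\IR^n$ with $x(u)\in W(u)$. The vector $\Pi_{W^\perp}\partial_ix$ depends only on the value of $x$ at the point in question, which defines linear maps
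\[
 A_i\colon W(u)\to W(u)^\perp,\qquad A_ix:=\Pi_{W^\perp}\partial_ix .
\]
The corresponding maps of the dual family are $-A_i^T$. For a section $x$ we put $V_x:=W+\lin\{\partial_1x,\ldots,\partial_dx\}$.

\begin{lemma}\label{le:criteria}
Each of the following conditions at a point $u_0$ implies that the family is touchable.
\begin{enumerate}
\item[(a)] There are sections $x$ of $W$ and $y$ of $W^\perp$, nonzero at $u_0$, with $\langle x(u),y(v)\rangle\le0$ for all $u,v$ near $u_0$.
\item[(b)] There are a section $x$ of $W$ with $x(u_0)\neq0$, for which $V_x$ has constant dimension near $u_0$, and a vector $y_0\perp V_x(u_0)$, such that the matrix $h_{ij}:=\langle y_0,\partial_i\partial_jx(u_0)\rangle$ is definite.
\item[(c)] There are $x_0\in W(u_0)$ and $y_0\in W(u_0)^\perp$ with $\langle y_0,A_ix_0\rangle=0$ for all $i$, such that both $(A_ix_0)_{i\le d}$ and $(A_i^Ty_0)_{i\le d}$ are linearly independent.
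\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $x_0:=x(u_0)$, $y_0:=y(u_0)$, and $e:=x_0-y_0$. Then $\langle e,x_0\rangle>0>\langle e,y_0\rangle$. Let $X$ be the union of a small closed ball around $e$ with $x(U')$, where $U'$ is a small compact neighborhood of $u_0$. The compact set $X$ lies in the open half-space $\langle\cdot,x_0\rangle>0$, so the convex cone $C$ that it generates is regular. For $u\in U'$ we have $x(u)\in C$ and $y(u)\in\breve C$.

(b) Extend $y_0$ to a section $y$ of $V_x^\perp$. The function $u\mapsto\langle x(u),y(v)\rangle$ and its gradient vanish at $u=v$, and its Hessian is definite for $u,v$ near $u_0$. By Taylor's formula, (a) holds for $y$ or for $-y$.

(c) Choose sections $x$ through $x_0$ and $\xi_i$ through $A_i^Ty_0$, and replace $x$ by $x+\tau\sum_i(u-u_0)_i\,\xi_i$. For every $\tau$, the space $V_x$ has dimension $m+d$ near $u_0$ and is orthogonal to $y_0$ at $u_0$. The entry $h_{ij}$ changes by $2\tau\langle A_i^Ty_0,A_j^Ty_0\rangle$. So (b) holds for large $\tau$.
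\end{proof}

\begin{remark}\label{rem:generic}
If $d<\min\{m,p\}$, then almost every tuple $(A_1,\ldots,A_d)$ satisfies (c): fix $x_0\ne0$, choose $y_0\ne0$ orthogonal to the $A_ix_0$, and vary the $A_i$ on $x_0^\perp$. Next, let $W(u)$ be the graph of $E_0+\sum_iu_iE_i$, with $d<\max\{m,p\}$. Then there are $a,b\ne0$ with $b^TE_ia=0$ for $1\le i\le d$. The corresponding sections, formed as in the proof of Lemma~\ref{le:adm}, satisfy (a).
\end{remark}

\subsection{Curves}

Suppose that $A_1$ has constant rank and put $S:=\ker A_1$. If $x$ is a section of $S$, then $\partial_1x$ is a section of $W$, and
\[
 A_{11}x:=A_1\partial_1x=\Pi_{W^\perp}\partial_1^2x
\]
again depends only on the value of $x$. If $A_{11}$ vanishes identically, then $\partial_1$ preserves the sections of $S$, so $S$ is locally independent of $u_1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
We may assume that $\rk A_1$ is constant. If it is at least two, then the first right and the second left singular vector of $A_1$ satisfy Lemma~\ref{le:criteria}(c).

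Otherwise, since $n\ge3$, we may assume by duality that $m\ge2$, so that $S\ne0$. If $A_{11}x\ne0$ at some point for some section $x$ of $S$, then (b) holds there with $V_x=W$ and $y_0=A_{11}x$. If not, then $S$ is locally constant, and (a) holds with a constant $x\in S$ and any nonvanishing section $y$.
\end{proof}

\subsection{Surfaces}

We use a fact from linear algebra: if $\rk A'\ge2$ and $Ax,A'x$ are dependent for all~$x$, then $A$ is a multiple of $A'$. Indeed, write $Ax=\lambda(x)A'x$ for $x\notin\ker A'$. Considering $x+x'$ shows that $\lambda(x)=\lambda(x')$ whenever $A'x,A'x'$ are independent, so $\lambda$ is constant.

\begin{lemma}\label{le:eight}
If a two-parameter family is not touchable, then $\dim(\im A_1+\im A_2)\le8$ at every point.
\end{lemma}

\begin{proof}
Otherwise we may assume that $\rk A_2\ge5$ on $U$. At each point there is then at most one $\lambda$ with $\rk(A_1-\lambda A_2)\le2$. We claim that there is one, and that the rank is in fact at most one.

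If $A_1x,A_2x$ are dependent for all $x$, this follows from the above fact. Otherwise they span a plane $\Gamma$ for generic $x$. Since Lemma~\ref{le:criteria}(c) fails, $A_1^Ty$ and $A_2^Ty$ are dependent for all $y\in W^\perp\cap\Gamma^\perp$. On this space $A_2^T$ has rank at least three. So there is a $\lambda$ with $\im(A_1-\lambda A_2)\subseteq\Gamma$, and by uniqueness it does not depend on~$x$. For generic~$x$, the vector $A_2x\in\Gamma$ lies outside this image. This proves the claim.

After shrinking $U$, the function $\lambda$ is smooth. To see this, take an invertible $5\times5$ submatrix $M_2$ of $A_2$ in local frames, and the corresponding submatrix $M_1$ of $A_1$. The eigenvalues of $M_2^{-1}M_1$ are $\lambda,\lambda,\lambda,\lambda,\mu$. Either $\mu=\lambda$ throughout, or $\mu$ is simple, hence smooth, on an open set. In both cases the trace determines $\lambda$.

We pass to coordinates in which the vector field $\partial_1-\lambda\partial_2$ becomes $\partial_1$. Now $A_1$ has constant rank at most one, and $\rk A_2\ge4$. The spaces $S=\ker A_1$ and $T:=\ker A_1^T$ have codimension at most one in $W$ and $W^\perp$, respectively.

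Suppose that $A_{11}\ne0$ at a point $u_0$. As $\dim A_2S\ge3$, there is $x_0\in S$ such that $A_{11}x_0\ne0$ and $A_2x_0\notin\im A_1$. Choose $y_0\in W^\perp$ orthogonal to $A_2x_0$, but neither to $A_{11}x_0$ nor to $A_2S$. Let $x,\xi$ be sections of $S$ with $x(u_0)=x_0$ and $\langle y_0,A_2\xi(u_0)\rangle\ne0$, and replace $x$ by $x+\tau(u-u_0)_2\,\xi$. Then $V_x$ has dimension $m+1$ near $u_0$. The entries $h_{11}=\langle y_0,A_{11}x_0\rangle\ne0$ and $h_{12}$ do not depend on $\tau$, while $h_{22}$ takes all real values. So Lemma~\ref{le:criteria}(b) applies, a contradiction.

Hence $S$ depends only on $u_2$ on a small rectangle, and by duality so does $T$. The map $\Pi_TA_2|_S$ has rank at least two. Let $x_0$ and $y_0$ be its first right and second left singular vectors at some point. As in the proof of Lemma~\ref{le:criteria}(c), there is a section $x(u_2)$ of $S$ through $x_0$ with $\langle y_0,x''\rangle<0$ at that point. Since $\Pi_Tx'\ne0$, the vector $y_0$ extends to a section $y(u_2)$ of $T$ with $\langle y,x'\rangle=0$. By Taylor's formula in the variable $u_2$, these sections satisfy Lemma~\ref{le:criteria}(a). This is again a contradiction.
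\end{proof}

The remaining argument uses a classical observation, going back to Segre~\cite{Seg}: the osculating spaces of a surface that satisfies a linear differential equation of order two grow only linearly.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
We may assume that the family is not touchable and, by duality, that $p\ge n/2$. Let $W^j(u)$ be the span of all derivatives of order at most $j$ of sections of $W$ at $u$. We shrink $U$ so that $W^1,\ldots,W^n$ have constant dimension. By Lemma~\ref{le:eight}, after shrinking further, $W^1$ is spanned by $W$ and the first derivatives of at most eight nonvanishing sections. By induction, $W^j$ is spanned by $W^{j-1}$ and the derivatives of order $j$ of these sections.

Let $x$ be one of them. We may assume that $V_x$ has constant dimension. The three second derivatives of $x$ are dependent modulo $V_x\subseteq W^1$ at every point, for otherwise we could prescribe $(h_{ij})$ in Lemma~\ref{le:criteria}(b). After shrinking $U$, there are thus smooth functions $c_\alpha$ without common zero such that $\sum_{|\alpha|=2}c_\alpha\partial^\alpha x$ is a section of $W^1$. Its derivatives of order $j-2$ give $j-1$ relations modulo $W^{j-1}$ among the $j+1$ derivatives of $x$ of order $j$. These relations are independent, because multiplication by a nonzero binary quadratic form is injective. Hence $\dim W^j\le m+16j$.

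Put $k:=\lceil p/16\rceil\ge n/32$ and fix $u_0\in U$. Since $16(k-1)<p$, there is a unit vector $y_0\perp W^{k-1}(u_0)$. Then $\|\Pi_{W(u)}y_0\|=O(\|u-u_0\|^k)$. Take a unit vector $x_0\in W(u_0)$ and consider the regular cone
\[
 C:=\{x\mid\langle x,y_0\rangle\le0,\ \langle x,x_0\rangle\ge\|x\|/2\}.
\]
For $u$ near $u_0$, the orthogonal projection of $W(u)$ onto $y_0^\perp$ is an $m$-dimensional space at distance $O(\|u-u_0\|^k)$ from $W(u)$. It contains a vector close to $x_0$, which lies in $C$, and it is orthogonal to $y_0\in\breve C$. So it touches $C$. It follows that $\CG(W(u))>t$ on a disk of radius proportional to $t^{-1/k}$, and $\Prob[\CG>t]\ge c\,t^{-2/k}\ge c\,t^{-64/n}$.
\end{proof}

\subsection{Random samples}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Fix a unit vector $e$ and put $x_i:=\Pi_{W_i}e\in W_i$ and $y_i:=x_i-e\in W_i^\perp$. With $\beta_i:=\|x_i\|^2$ and $\tau_i:=\sqrt{(1-\beta_i)/\beta_i}$ we have
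\[
 x_i=\beta_i(e+\tau_i\theta_i),\qquad y_i=(1-\beta_i)(-e+\theta_i/\tau_i),
\]
where the $\theta_i$ are independent uniform unit vectors in $e^\perp$. So $\langle x_i,y_j\rangle$ has the sign of $(\tau_i/\tau_j)\langle\theta_i,\theta_j\rangle-1$.

The variable $\tau_i^2$ is a quotient of independent $\chi^2$-variables with $p$ and $m$ degrees of freedom. By the Chernoff bound, it lies in $[\frac p{2m},\frac{2p}m]$ except with probability $4e^{-c\min\{m,p\}}$, where we may take $c\le1/8$. For $i\ne j$, the standard estimate for spherical caps gives $\Prob[\langle\theta_i,\theta_j\rangle>1/2]\le e^{-(n-1)/8}$. With the stated probability, we therefore have $\langle x_i,y_j\rangle\le0$ for all $i,j$. Since $\langle e,x_i\rangle>0>\langle e,y_j\rangle$, the $x_i$ and a small closed ball around $e$ generate a regular cone whose polar cone contains all $y_j$.
\end{proof}

\section{Computation of phases}\label{se:phase}

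It remains to prove Proposition~\ref{pro:key}. Let $Z$ and $Q$ be as in its statement, and let $\rho\ge q^{1-L}$ be the side of $Q$. All constants implied by $O(\cdot)$ in this section are absolute and do not depend on $\eta$.

\subsection{The phase of a pair of children}

Fix integers $1\le k\le k(Q)$ and $1\le\ell\le\ell(Q)$, and put
\begin{gather*}
 w:=k(Q)-k,\qquad w':=\ell(Q)-\ell,\qquad K:=k+\ell-1,\\
 \lambda:=\frac{\ell}{k+\ell},\qquad\omega:=\frac{\sqrt{\min\{k,\ell\}}}{k+\ell}.
\end{gather*}
Call a child $P$ of $Q$ \emph{good} if it is occupied and satisfies $k(P)\ge k$ and $\ell(P)\ge\ell$.

For each good $P$ choose $u(P)\in Z\cap P$ such that $f_{u(P)}$ has at least $k-1$ zeros in~$D_P$. Designate $k-1$ of them as \emph{inner} zeros, and let $F_P$ be the quotient of $f_{u(P)}$ by the monic polynomial with these zeros. In the same way choose $v(P)\in Z\cap P$, and obtain $G_P$ by removing $\ell-1$ inner zeros from $g_{v(P)}$. Then $F_P$ has at most $w$ zeros in $D_Q$, and $G_P$ has at most $w'$.

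For an ordered pair $(P,P')$ of good children, write $u=u(P)$, $v=v(P')$, and $s_*:=\lambda u+(1-\lambda)v$. We define
\[
 R_F:=\sum_{F_P(\zeta)=0}\frac{\rho}{|s_*-\zeta|},\qquad
 R_G:=\sum_{G_{P'}(\zeta)=0}\frac{\rho}{|s_*-\zeta|}.
\]
The zeros outside $D_Q$ contribute at most $n/(N-1)\le\eta$ to $R_F+R_G$, and this remains true if $s_*$ is replaced by any point of $Q$. The following lemma is proved in Appendix~\ref{se:laplace} by Laplace's method.

\begin{lemma}\label{le:laplace}
There is an absolute constant $\theta_0>0$, independent of $\eta$, with the following property. If $|u-v|\ge N^2\rho/q$ and $\omega(R_F+R_G)\le\theta_0$, then the phase
\[
 \varphi(P,P'):=(k-1)\pi+K\arg(u-v)+\arg F_P(s_*)+\arg G_{P'}(s_*)
\]
satisfies $\cos\varphi(P,P')\le1/50$.
\end{lemma}

From now on we assume that $4\sqrt\eta\le\theta_0$.

\subsection{When no zeros are lost}

\begin{proof}[Proof of Proposition~\ref{pro:key}(1)]
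Take $k=k(Q)$ and $\ell=\ell(Q)$. We have to count the good children. Since $w=w'=0$, we have $R_F+R_G\le\eta\le\theta_0$. Integrating the logarithmic derivatives of $F_P$ and $G_{P'}$ from $c_Q$ to $s_*$ shows that $\varphi(P,P')$ differs by at most $\eta$ from
\[
 K\arg(u-v)+\alpha(P)+\beta(P'),
\]
where $\alpha(P):=(k-1)\pi+\arg F_P(c_Q)$ and $\beta(P):=\arg G_P(c_Q)$.

Divide the circle into $16$ equal arcs, and sort the good children into $256$ classes according to the arcs that contain $\alpha(P)$ and $\beta(P)$. Fix a class, let $\alpha_0,\beta_0$ be the midpoints of its arcs, and put $\psi:=-(\alpha_0+\beta_0)/K$.

Suppose that $P,P'$ belong to this class and contain points $z\in P$, $z'\in P'$ with $z-z'=re^{\ii\psi}$ and $r\ge2N^2\rho/q$. Then $u-v$ differs from $z-z'$ by at most $2\sqrt2\rho/q$. So $|u-v|\ge N^2\rho/q$, and $\arg(u-v)$ differs from $\psi$ by at most $\arcsin(\sqrt2/N^2)\le\pi/(8K)$. Hence $|\varphi(P,P')|\le\pi/4+\eta$ modulo $2\pi$, which contradicts Lemma~\ref{le:laplace}.

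Every line of direction $\psi$ thus meets the union of the class in a set of length at most $2N^2\rho/q$. By Fubini's theorem, this union has area at most $2\sqrt2N^2\rho^2/q$. The fraction of good children is therefore at most $725N^2/q\le q^{-1/2}$, since $q=N^6$ and $N\ge1000$.
\end{proof}

\subsection{When few zeros are lost}

\begin{lemma}\label{le:fourier}
For all real numbers $\alpha_0,\ldots,\alpha_{24}$ and $\beta_0,\ldots,\beta_{24}$ there are indices $a,b$ with $\cos(2\pi ab/25+\alpha_a+\beta_b)>1/10$.
\end{lemma}

\begin{proof}
Denote these angles by $\theta_{ab}$. The $25\times25$ matrices $(e^{2\pi\ii ab/25})$ and $(e^{4\pi\ii ab/25})$ have spectral norm $5$. So the averages of $e^{\ii\theta_{ab}}$ and of $e^{2\ii\theta_{ab}}$ over all $a,b$ have modulus at most $1/5$. For $x=\cos\theta_{ab}$, the average of $x$ is thus at least $-1/5$, and that of $x^2$ is at least $2/5$. Hence $(x+1)(x-\frac1{10})=x^2+\frac9{10}x-\frac1{10}$ has positive average.
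\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:key}(2)]
Choose $k,\ell$ so that $w=\lfloor2\eta\sqrt{k(Q)}\rfloor$ and $w'=\lfloor2\eta\sqrt{\ell(Q)}\rfloor$. Then $k\ge k(Q)/2$ and $\ell\ge\ell(Q)/2$, whence
\[
 w\le3\eta\sqrt k,\qquad w'\le3\eta\sqrt\ell .
\]
An occupied child with $\Phi(P)>\Phi(Q)-\eta$ satisfies $\sqrt{k(P)}>\sqrt{k(Q)}-\eta$, and likewise for $\ell$, so it is good. Suppose, for a contradiction, that more than a fraction $1-\eta$ of the children are good. By part (1), $w$ and $w'$ are not both zero. This forces $k(Q)+\ell(Q)\ge1/(4\eta^2)$, and hence $K\ge1/(16\eta^2)$.

\smallskip
\emph{Step 1: most pairs stay away from the zeros.} Call an ordered pair of children \emph{regular} if both are good and
\begin{equation}\label{eq:regular}
 (1-\lambda)R_F\le2\sqrt{\eta k},\qquad\lambda R_G\le2\sqrt{\eta\ell}.
\end{equation}
We claim that all but a fraction $O(\sqrt\eta)$ of the pairs are regular.

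Fix a good $P$. For each of the at most $w$ zeros $\zeta\in D_Q$ of $F_P$, we have $|s_*-\zeta|=(1-\lambda)|v-\xi|$, where $\xi:=(\zeta-\lambda u)/(1-\lambda)$ does not depend on $P'$. Discard the good $P'$ for which $v=v(P')$ lies within $3\rho/q$ of one of the points $\xi$. They form a fraction $O(n/q^2)=O(\eta)$ of the children. For the remaining good $P'$ we have $|v-\xi|\ge|z'-\xi|/2$ for all $z'\in P'$. The mean of $\rho/|z'-\xi|$ over $z'\in Q$ is $O(1)$, uniformly in~$\xi$. So the sum of $\sum_\xi\rho/|v-\xi|$ over these $P'$ is $O(wq^2)=O(\eta\sqrt k\,q^2)$. By Markov's inequality, $\sum_\xi\rho/|v-\xi|\le\sqrt{\eta k}$ except for a fraction $O(\sqrt\eta)$ of the children. Adding the contribution of the zeros outside $D_Q$ gives the first inequality in~\eqref{eq:regular}. The second is symmetric, and the claim follows.

Since $\omega\le(1-\lambda)/\sqrt k$ and $\omega\le\lambda/\sqrt\ell$, a regular pair satisfies
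\begin{equation}\label{eq:ready}
 \omega(R_F+R_G)\le4\sqrt\eta\le\theta_0 .
\end{equation}

\smallskip
\emph{Step 2: a configuration of regular pairs.} Fix two subsquares of $Q$ of side $\rho/5$, at distance at least $\rho/5$ from each other and from the boundary of $Q$. Let $z,z'$ be independent uniform points of these subsquares. Put $h:=\sqrt{2\pi/(25K)}$, so that $1/q\le h=O(\eta)$, and
\[
 z_a:=z+ah(z-z'),\qquad z'_b:=z'+\ii bh(z-z')\qquad(0\le a,b\le24).
\]
For small $\eta$, these points lie in $Q$. Let $P_a$ and $P'_b$ be the children containing them. The complex linear map $(z,z')\mapsto(z_a,z'_b)$ has determinant $1+ah-\ii bh$, of modulus at least one. So the law of $(P_a,P'_b)$ is at most $5^4$ times the uniform distribution on pairs of children. By Step~1 and the union bound, for small $\eta$ we can fix $z,z'$ such that all $625$ pairs $(P_a,P'_b)$ are regular.

Write $u_a:=u(P_a)$, $v_b:=v(P'_b)$, and $s_{ab}:=\lambda u_a+(1-\lambda)v_b$. We have $|u_a-v_b|\ge\rho/10$. By~\eqref{eq:ready} and Lemma~\ref{le:laplace},
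\begin{equation}\label{eq:allneg}
 \cos\varphi(P_a,P'_b)\le1/50\qquad\text{for all }a,b .
\end{equation}

\smallskip
\emph{Step 3: the phases form a Fourier matrix.} We compute modulo $2\pi$. We have $z_a-z'_b=(z-z')(1+ah-\ii bh)$ and $\arg(1+ah-\ii bh)=-bh+abh^2+O(h^3)$. Since $Kh^3$ and $K/q$ are $O(\eta)$, it follows that
\[
 K\arg(u_a-v_b)=K\arg(z-z')-Kbh+\frac{2\pi ab}{25}+O(\eta).
\]
Next, $|s_{ab}-s_{a0}|=(1-\lambda)|v_b-v_0|=O((1-\lambda)h\rho)$. By~\eqref{eq:regular} for the pair $(P_a,P'_0)$, and since $k\le K$,
\[
 \sum_{F_{P_a}(\zeta)=0}\frac{|s_{ab}-s_{a0}|}{|s_{a0}-\zeta|}=O\big(h\sqrt{\eta k}\big)=O(\sqrt\eta).
\]
Therefore $F_{P_a}(s_{ab})/F_{P_a}(s_{a0})=1+O(\sqrt\eta)$. In the same way, $G_{P'_b}(s_{ab})/G_{P'_b}(s_{0b})=1+O(\sqrt\eta)$. Collecting the terms that depend on only one index, we obtain real numbers $\alpha_a,\beta_b$ with
\[
 \varphi(P_a,P'_b)=\frac{2\pi ab}{25}+\alpha_a+\beta_b+O(\sqrt\eta).
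\]
For small $\eta$, this and~\eqref{eq:allneg} contradict Lemma~\ref{le:fourier}. We have imposed finitely many absolute upper bounds on $\eta$, and we fix $\eta$ below all of them.
\end{proof}

\appendix

\section{Proof of the integral estimate}\label{se:laplace}

We use a standard consequence of Borell's lemma~\cite{Bor}: there is an absolute constant $0<c_0\le1$ such that a real random variable $X$ with log-concave density and variance at most $\omega^2$ satisfies $\IE\exp(c_0|X-\IE X|/\omega)\le2$.

\begin{proof}[Proof of Lemma~\ref{le:laplace}]
Put $\theta_0:=c_0/300$, $\Delta:=u-v$, and $R:=\sqrt2\,(R_F+R_G)$. Then $\omega R\le c_0/200$, and $R\le n$ because $\omega\ge1/n$. Let
\[
 J_\delta(\tau):=(\tau+\delta)^{\ell-1}(1-\tau+\delta)^{k-1},\qquad B:=\int_0^1J_0(\tau)\,d\tau .
\]
A random variable $X$ with the beta density $J_0/B$ is log-concave, and it has mean $\lambda$ and variance $\frac{k\ell}{(k+\ell)^2(k+\ell+1)}\le\omega^2$. By Jensen's inequality, $\IE\,e^{R|X-\lambda|}\le2^{1/200}$.

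We substitute $s=v+\tau\Delta$ in $I:=\int_v^uf_ug_v\,ds$. An inner zero $\zeta$ of $f_u$ contributes the factor $-\Delta\,(1-\tau+\frac{\zeta-u}\Delta)$, and an inner zero of $g_v$ contributes $\Delta\,(\tau+\frac{v-\zeta}\Delta)$. The two fractions have modulus at most $2N\rho/(q|\Delta|)\le\delta:=2/N$. Hence
\[
 I=\frac MB\int_0^1J(\tau)\,\Theta(\tau)\,d\tau,\qquad M:=(-1)^{k-1}B\,\Delta^K F_P(s_*)\,G_{P'}(s_*),
\]
where $J$ is a polynomial with $|J-J_0|\le J_\delta-J_0$ on $[0,1]$, and
\[
 \Theta(\tau):=\prod_{(F_PG_{P'})(\zeta)=0}\Big(1+\frac{(\tau-\lambda)\Delta}{s_*-\zeta}\Big).
\]
Since $|\Delta|\le\sqrt2\rho$, we have $|\Theta-1|\le e^{R|\tau-\lambda|}-1$, and thus $|J\Theta-J_0|\le J_\delta\,e^{R|\tau-\lambda|}-J_0$. We extend the integral of the first term to $[-\delta,1+\delta]$ and substitute $\tau+\delta=(1+2\delta)\tau'$, noting that $|\tau-\tau'|\le\delta$. As $N\ge1000n$, this gives
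\begin{equation}\label{eq:relative}
 \Big|\frac IM-1\Big|\le(1+2\delta)^Ke^{R\delta}\,\IE\,e^{R|X-\lambda|}-1\le e^{6n/N}\,2^{1/200}-1<\frac1{100}.
\end{equation}

We next bound $|M|$ from below. The leading coefficient of a polynomial of norm one has modulus at least $\prod_\zeta(1+|\zeta|)^{-1}$, the product being taken over its zeros. An inner zero satisfies $|\zeta|\le1$, so $|\Delta|/(1+|\zeta|)\ge|\Delta|/2$. A zero of $F_PG_{P'}$ satisfies $|s_*-\zeta|\ge|\Delta|/n$, because $R\le n$, and so
\[
 \frac{|s_*-\zeta|}{1+|\zeta|}\ge\frac{|s_*-\zeta|}{2+|s_*-\zeta|}\ge\frac{|\Delta|}{3n}.
\]
Restricting the integral defining $B$ to $[\frac14,\frac34]$ shows that $B\ge4^{-K}\ge4^{-n/2}$. Since $\deg f_u+\deg g_v+1\le n/2$, we obtain
\[
 |M|\ge\Big(\frac{|\Delta|}{12n}\Big)^{n/2}\ge\Big(\frac\rho q\Big)^{n/2}\ge q^{-nL/2}.
\]
By~\eqref{eq:adm}, $\re I\le14q^{-nL}\le|M|/100$. Together with~\eqref{eq:relative}, this yields $\re M\le|M|/50$. The lemma follows, as $\arg M=\varphi(P,P')$.
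\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AB12} D.~Amelunxen and P.~B\"urgisser. A coordinate-free condition number for convex programming. \emph{SIAM J. Optim.} 22 (2012), 1029--1041.

\bibitem{AB} D.~Amelunxen and P.~B\"urgisser. Probabilistic analysis of the Grassmann condition number. \emph{Found. Comput. Math.} 15 (2015), 3--51. arXiv:1112.2603.

\bibitem{AL14} D.~Amelunxen and M.~Lotz. Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016, 2014.

\bibitem{AL17} D.~Amelunxen and M.~Lotz. Average-case complexity without the black swans. \emph{J. Complexity} 41 (2017), 82--101.

\bibitem{BF} A.~Belloni and R.~M.~Freund. A geometric analysis of Renegar's condition number, and its interplay with conic curvature. \emph{Math. Program.} 119 (2009), 95--107.

\bibitem{Bor} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.

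\bibitem{CN} J.~Cheeger and A.~Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. \emph{Invent. Math.} 191 (2013), 321--339.

\bibitem{CDDR} S.~Chenakkod, M.~Derezi\'nski, X.~Dong, and M.~Rudelson. Well-conditioned oblivious perturbations in linear space. arXiv:2604.23193, 2026.

\bibitem{DST} J.~Dunagan, D.~A.~Spielman, and S.-H.~Teng. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

\bibitem{EH} D.~Eisenbud and J.~Harris. Divisors on general curves and cuspidal rational curves. \emph{Invent. Math.} 74 (1983), 371--418.

\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65 (2002), 612--625.

\bibitem{GK} V.~Guruswami and S.~Kopparty. Explicit subspace designs. \emph{Combinatorica} 36 (2016), 161--185.

\bibitem{KL} K.~Kozhasov and A.~Lerario. On the number of flats tangent to convex hypersurfaces in random position. arXiv:1702.06518, 2017.

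\bibitem{Ren} J.~Renegar. Linear programming, complexity theory and elementary functional analysis. \emph{Math. Program.} 70 (1995), 279--351.

\bibitem{Seg} C.~Segre. Su una classe di superficie degl'iperspazi legate colle equazioni lineari alle derivate parziali di $2^\circ$ ordine. \emph{Atti R. Accad. Sci. Torino} 42 (1907).

\bibitem{Smale} S.~Smale. Complexity theory and numerical analysis. \emph{Acta Numer.} 6 (1997), 523--551.

\end{thebibliography}
}

\end{document}
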